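\documentclass[3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lc}{lc}

\begin{document}

\begin{frontmatter}

\title{A One-Identity Proof of the Invertibility Criterion for Banded Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n$ be a Toeplitz matrix of order $n$ and bandwidth $2k+1$ over a field, with nonzero $k$-th superdiagonal. Wang and Wang showed that, for $n>k$, it is invertible exactly when a $k\times k$ matrix $W_n$ generated by a linear recurrence is invertible. We read this theorem off a single block matrix identity, which holds for all $n\ge1$ and also compares the determinants and the ranks. We then give a short proof of their complexity bounds. In exact arithmetic, two pairs of polynomials determine the nullities of $M_1,\dots,M_n$ with at most $(4k+3)n$ multiplications and divisions and $4k+4$ stored coefficients. For $k\ge2$ this is within their bounds $5k^2n/2+kn$ and $3k^2$, and for $k=1$ those bounds follow from the criterion itself. Both proofs adapt classical techniques and are self-contained.
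\end{abstract}

\begin{keyword}
banded Toeplitz matrix \sep invertibility sequence \sep nullity \sep computational complexity
\end{keyword}

\end{frontmatter}

\section{Introduction and preliminaries}

Fix a field $\K$, an integer $k\ge1$ and elements $x_{-k},\dots,x_k\in\K$ with $x_k\ne0$. Put $x_j=0$ for $|j|>k$. We study the banded Toeplitz matrices
\begin{equation}
M_n=(x_{j-i})_{1\le i,j\le n}=
\begin{bmatrix}
x_0&\cdots&x_k&&0\\
\vdots&\ddots&&\ddots&\\
x_{-k}&&\ddots&&x_k\\
&\ddots&&\ddots&\vdots\\
0&&x_{-k}&\cdots&x_0
\end{bmatrix}.
\end{equation}
They represent convolutions with zero boundary values. Over a finite field they are the transition matrices of linear cellular automata with null boundary, so their invertibility decides whether such an automaton can be reversed \cite{delRey,Du}.

Wang and Wang \cite{WW} reduced the invertibility of $M_n$, for $n>k$, to that of a $k\times k$ matrix $W_n$. They treat the two implications separately, and for one of them they build $M_n^{-1}$ by a second recurrence that divides by $x_{-k}$. By maintaining an echelon form of $W_i$ as $i$ grows, they then test all of $M_1,\dots,M_n$ in time $5k^2n/2+kn$ and space $3k^2$.

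Reductions of this kind have a long history, and we know of three other routes to them. The first uses powers of a companion matrix. The resulting determinant formula is due to Bini and Pan \cite{BP}, and Cinkir \cite{Cinkir} reproved it by a chain of column eliminations. The second identifies kernel vectors with the solutions of a boundary value problem for the recurrence; see Trench \cite{Trench} and, for cellular automata, Du et al.\ \cite{Du}. This argument is short and well known, and it compares kernels rather than determinants. The third is closest to ours. Baxter and Schmidt \cite{BS} expressed $\det M_n$ through the coefficients of a reciprocal power series. Their formula follows by embedding $M_n$ in a triangular Toeplitz matrix and applying Jacobi's theorem on complementary minors \cite[Remarks 4.7 and 4.9]{MM}. To reach $W_n$ from there, one still needs a change of basis. A recent variant embeds $M_n$ in a circulant matrix \cite{AK}.

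We border $M_n$ with rows of the identity matrix. The definition of $W_n$ then becomes one block column of a matrix identity, and the theorem follows by taking determinants. No separate converse, induction, reciprocal series, change of basis or theorem on minors is needed. The multiplication we use is the textbook device behind Jacobi's theorem, and the determinant formula it gives is essentially that of \cite{BS,BP,Cinkir}. Our contribution is the direct derivation.

For the complexity bounds we replace the echelon form by a $2\times2$ polynomial matrix whose row degrees display the nullity. The idea comes from the fundamental systems of Heinig and Rost \cite{HR} and the reduced bases of Beckermann and Labahn \cite{BL}, and the degree-lowering step is ordinary row reduction, as in \cite{MS}. We do not claim that a cost of order $kn$ is new. The algorithm of Bareiss \cite{Bareiss} has this cost on band matrices when no leading minor vanishes, and vanishing Toeplitz minors can be crossed by look-ahead \cite{GH} or by the number-wall rules \cite{Lunnon}. The point of the version below is that one short loop treats singular and nonsingular orders alike.

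Table~\ref{tab} compares the costs. Arithmetic is exact. As in \cite{WW}, time counts multiplications and divisions in $\K$, and space counts the field elements in the working arrays. The input, the output and a bounded number of auxiliary scalars are not counted.

\begin{table}[h]
\centering
\caption{Cost of testing $M_1,\dots,M_n$}
\label{tab}
\begin{tabular}{lll}
\hline
algorithm & time & space\\
\hline
Du et al.\ \cite{Du} (prime fields) & $O(k^3n)$ & $O(k^2)$\\
Wang and Wang \cite{WW} & $5k^2n/2+kn$ & $3k^2$\\
Algorithm~\ref{alg} & $(4k+3)n$ & $4k+4$\\
\hline
\end{tabular}
\end{table}

Section~\ref{s2} proves the criterion and then the complexity bounds. Section~\ref{s3} concludes.

\section{Invertibility of banded Toeplitz matrices}\label{s2}

We use the following terminology and notation from \cite{WW}.

\begin{definition}
The \textbf{invertibility sequence} of length $n$ is $(R_1,\dots,R_n)$, where $R_i=1$ if $M_i$ is invertible and $R_i=0$ otherwise.
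\end{definition}

Define row vectors $v_i\in\K^k$ as follows. Let $v_i=0$ for $i\le0$, let $v_1,\dots,v_k$ be the rows of $I_k$, and determine $v_{k+1},v_{k+2},\dots$ from
\begin{equation}\label{rec}
x_{-k}v_{i-k}+\dots+x_0v_i+\dots+x_kv_{i+k}=0\qquad(i\ge1).
\end{equation}
Let $W_n$ be the $k\times k$ matrix with rows $v_{n+1},\dots,v_{n+k}$. The main theorem of \cite{WW} is the last assertion below, for $n>k$.

\begin{theorem}\label{t1}
Let $x_k\ne0$ and $n\ge1$. Then
\[
\det M_n=(-1)^{kn}x_k^n\det W_n,\qquad n-\rank M_n=k-\rank W_n .
\]
In particular, $M_n$ is invertible if and only if $W_n$ is invertible.
\end{theorem}

\begin{proof}
Let $L$ be the square matrix obtained by placing $[\,I_k\ \ 0\,]$ above the $n\times(n+k)$ matrix $(x_{j-i})=[\,M_n\ \ *\,]$. It is lower triangular, with $\det L=x_k^n$. If $V$ has rows $v_1,\dots,v_n$, then
\begin{equation}\label{key}
L\begin{bmatrix}V&I_n\\ W_n&0\end{bmatrix}
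=\begin{bmatrix}I_k&*\\ 0&M_n\end{bmatrix}.
\end{equation}
Indeed, the first block column restates the initial values $v_1,\dots,v_k$ and Eq.~\eqref{rec} for $1\le i\le n$, and the second copies the first $n$ columns of $L$. Taking determinants gives $x_k^n(-1)^{kn}\det W_n=\det M_n$. Taking ranks gives $n+\rank W_n=k+\rank M_n$.
\end{proof}

This completes the proof of the criterion. It allows $x_{-k}=0$, and $x_k\neq0$ is needed already to define $W_n$. The rest of the section concerns the cost of computing the invertibility sequence.

\begin{corollary}\label{c1}
For tridiagonal Toeplitz matrices with $x_1\ne0$, the invertibility sequence of length $n$ can be computed in time $3n$ and space $2$.
\end{corollary}

\begin{proof}
Here $W_i$ is the scalar $v_{i+1}=-(x_0v_i+x_{-1}v_{i-1})/x_1$. Each term takes two multiplications and one division, and only the last two terms are kept.
\end{proof}

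For larger $k$ it is simpler to work with polynomials than to eliminate in $W_i$. For a row $a=(a_1,a_2)\in\K[z]^2$, put $\deg a=\max(\deg a_1,\deg a_2)$, where $\deg0=-\infty$. For two rows, put $[a,b]=a_1b_2-a_2b_1$. We write $\lc$ for the leading coefficient of a polynomial.

\begin{algorithm}[h]
\caption{nullities of banded Toeplitz matrices}
\label{alg}
\KwData{$x_{-k},\dots,x_k$ with $x_k\ne0$, and the largest order $n$}
\KwResult{the nullities of $M_1,\dots,M_n$}
$a\gets(z^k,\,-1)$,\quad $b\gets\bigl(\sum_{j=0}^{k-1}x_{j-k}z^j,\ \sum_{j=0}^{k}x_jz^j\bigr)$\;
\For{$i=1,\dots,n$}{
  \tcp{Step 1: make $a_2$ divisible by $z$}
  \lIf{$a_2(0)\ne0$}{$(a,b)\gets\bigl(b-\frac{b_2(0)}{a_2(0)}\,a,\ a\bigr)$}
  \tcp{Step 2: pass to the next order}
  $a\gets(a_1,\,a_2/z)$,\quad $b\gets(zb_1,\,b_2)$\;
  \lIf{$\deg a>\deg b$}{exchange $a$ and $b$}
  \tcp{Step 3: restore the sum of the degrees}
  \lIf{$\deg a+\deg b>2k$}{$b\gets b-\frac{\lc b_1}{\lc a_1}\,z^{\deg b-\deg a}\,a$}
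  output $k-\deg a$\;
}
\end{algorithm}

\begin{theorem}\label{t2}
Let $x_k\ne0$. Algorithm~\ref{alg} outputs the nullities of $M_1,\dots,M_n$ in time at most $(4k+3)n$ and space at most $4k+4$.
\end{theorem}

\begin{proof}
Let $f=\sum_jx_jz^{j+k}$, a polynomial of degree $2k$, and let
\[
N_i=\{c\in\K[z]^2:\ f\text{ divides }c_1+z^{i+k}c_2\}.
\]
This set is closed under $\K[z]$-linear combinations. We claim that after $i$ passes through the loop,
\begin{equation}\label{inv}
a,b\in N_i,\qquad [a,b]=\pm f,\qquad \deg a+\deg b=2k,\qquad \deg a\le\deg b.
\end{equation}

\emph{Proof of the claim.} Initially $a_1+z^ka_2=0$ and $b_1+z^kb_2=[a,b]=f$, and both rows have degree $k$. Steps 1 and 3 are row operations. Step 2 carries both rows from $N_{i-1}$ into $N_i$, and it preserves $[a,b]$ up to sign. So the first two conditions persist. They force $a,b\neq0$ and $\deg a+\deg b\ge2k$ throughout.

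Step 1 does not increase the sum of the degrees, because $\deg a\le\deg b$. Step 2 increases it by at most one. If it does increase, then $a$ kept its degree while $a_2$ was divided by $z$, and $b$ gained a degree while $b_2$ was unchanged. In both rows, therefore, only the first entry attains the degree. Step 3 cancels the leading term of $b_1$ and so lowers $\deg b$, necessarily by exactly one. Since the sum $2k+1$ was odd, we had $\deg a<\deg b$, and now $\deg a\le\deg b$. This proves Eq.~\eqref{inv}.

\emph{The nullity.} Identify a row vector $(u_1,\dots,u_i)$ with the polynomial $u=\sum_ju_jz^{j-1}$. The entries of $uM_i$ are the coefficients of $z^k,\dots,z^{i+k-1}$ in $uf$, and $uf$ ranges over all multiples of $f$ of degree less than $i+2k$. Hence the equation $uf=c_1+z^{i+k}c_2$ is a linear bijection between the solutions of $uM_i=0$ and the rows $c\in N_i$ with $\deg c<k$.

Let $c$ be such a row. The determinant of any two rows of $N_i$ is divisible by $f$, since modulo $f$ the first column is $-z^{i+k}$ times the second. As $\deg a\le k$, we have $\deg[a,c]<2k$, and so $[a,c]=0$. Cramer's rule
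\[
[a,b]\,c=[c,b]\,a+[a,c]\,b
\]
now gives $c=ga$ with $g=\pm[c,b]/f\in\K[z]$. The rows in question are thus exactly the $ga$ with $\deg g<k-\deg a$, and they form a space of dimension $k-\deg a$.

\emph{The cost.} Initialization needs no arithmetic. The row $a$ has degree at most $k$ whenever a multiple of it is subtracted, and coefficients known to cancel need not be computed. In each pass:
\begin{itemize}
\item \textbf{Step 1} takes one division and at most $2k+1$ multiplications, one for each coefficient of $a$ other than $a_2(0)$.
\item \textbf{Step 2} only moves coefficients.
\item \textbf{Step 3} takes one division and at most $2k$ multiplications, because $\deg a_2<\deg a$ and the leading term of $a_1$ is skipped.
\end{itemize}
The total is at most $4k+3$. Additions, zero tests and moves also number $O(k)$ per pass. When the degrees sum to $2k$, the four polynomials have at most $2(2k+2)=4k+4$ coefficients. When they sum to $2k+1$, each second entry has lower degree than its row, so the same bound holds. Both subtractions can be done in place.
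\end{proof}

For example, take $k=1$ and $x_{-1}=x_0=x_1=1$. After the first three passes, $a$ equals $(1+z,1)$, $(1,-1)$ and $(z,-1)$. The outputs are $0,1,0$, in agreement with the determinants $1,0,-1$.

The remaining results of \cite{WW} now follow.

\begin{corollary}\label{c2}
For every $k\ge1$ and $x_k\ne0$, the invertibility sequence of length $n$ can be computed in time at most $5k^2n/2+kn$ and space at most $3k^2$. For pentadiagonal Toeplitz matrices, time $11n$ suffices.
\end{corollary}

\begin{proof}
For $k=1$ use Corollary~\ref{c1}. For $k\ge2$ use Theorem~\ref{t2}, together with $4k+3\le5k^2/2+k$ and $4k+4\le3k^2$. For $k=2$ we have $4k+3=11$.
\end{proof}

The assumption $x_k\ne0$ does not restrict this computation. If $x_k=0\ne x_{-k}$, transpose the matrices. If both entries vanish, decrease $k$; the diagonal case $k=0$ is trivial.

\section{Conclusion}\label{s3}

When $x_k\neq0$, the equivalence between the invertibility of $M_n$ and that of $W_n$ follows from the single identity \eqref{key}, for every order and over every field. The invertibility sequence, and indeed all the nullities, can be read from the degree of one polynomial row, which is updated with at most two row subtractions per order. In exact arithmetic this takes time $(4k+3)n$ and space $4k+4$.

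\end{document}
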